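# Soft droplet edges and the memory capacity of weakly driven place cell networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $N$ place cells that stores $M$ spatial maps must move its droplet of activity through the crosstalk of the other maps. Zhong, Lu, Schwab and Murugan described this crosstalk by a temperature, found numerically that it grows as $\sqrt M$, and inferred a speed-dependent capacity of order $N/(\ln N)^2$. The square root is unexpected, because the force on a rigid droplet has variance proportional to $M$. We show that such a square root arises at the edges of the droplet, where crosstalk changes the order in which neurons are recruited. We prove a sharp retrieval threshold for the full network dynamics. We assume noiseless neurons with a steep activation function, a connection range $p=N^{o(1)}$, and a moving input one to two droplets wide, whose height $F$ lies between a large constant and $p^{1/13}$ in synaptic units. Below the speed limit $F/2$, the threshold is independent of speed to leading order. The capacity is an explicit multiple of $F^4N/(p\ln N)^2$ for $F\gg\ln N$, and of $F^3N/(p^2\ln N)$ for $\sqrt{\ln N}\ll F\ll\ln N$. For fixed $F$ and $p$ it is polynomially smaller than $N$, with exponent close to $1-2/F^2$.

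## I. Introduction

Continuous attractor networks represent an animal's position by a localized droplet of neural activity. One set of neurons can hold many such attractors, one for each environment [3]. The number of maps that can coexist has been studied in detail, as have the barriers and the loss of resolution caused by their crosstalk [4–6].

A stored map is useful only if sensory input can move the droplet across it. Chapter 5 of Zhong's thesis [1], based on [2], defines a non-equilibrium capacity by this requirement. It treats the droplet as rigid, following [7], replaces the crosstalk by a temperature $T_d$, and applies an Arrhenius law to escape from the input. At speed $v$, with escape barrier $\Delta E$, the prediction is

$$M_c\sim (v\,\Delta E)^2\,\frac{N}{(\ln N)^2}\qquad\text{as }N\to\infty\text{ with the local parameters fixed.}\tag{1}$$

However, one step in this argument is empirical. The squared logarithm comes from a data collapse in which $T_d$ is proportional to the *standard deviation* of the disorder, and hence to $\sqrt M$. For a rigid droplet, as in perturbative theories of heterogeneous networks [8, 9], the random force is linear in the disorder. One would then expect a temperature proportional to its *variance*. Can the network itself produce a square root, and what capacity follows?

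Here we answer these questions for weak driving. Our contributions are:

1. We identify the random force on the droplet. Its variance is the mean *absolute* difference of two crosstalk inputs, where a rigid droplet would give their mean squared difference.
2. We prove a sharp retrieval threshold, starting from the $N$ neural equations and the random maps. Its negative half holds for every nonnegative input of the given height.
3. We derive the capacity in three regimes. The law $N/(\ln N)^2$ holds in one of them, with a different prefactor, and fails when the parameters are fixed.

To our knowledge, this is the first rigorous determination of the driven capacity. Several ingredients are classical. Following the edges of an active region goes back to Amari [10], and was applied to moving stimuli without disorder in [11]. Our trapping argument is a form of Middleton's no-passing rule [12]. The force turns out to have the statistics of a randomly perturbed lattice [13], familiar from single-file diffusion [14] and from the current of independent particles with a fixed initial state [15].

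Section II defines the model, Section III states the threshold, and Section IV derives the capacity. Proofs are in the Appendix.

## II. A driven network with many maps

We use the network of [1, 2] without Langevin noise, in units where the synaptic strength $J$ and the time constant $\tau$ equal one:

$$\dot u_i=-u_i+\sum_{j\ne i}(A_{ij}-\epsilon)f(u_j)+I_i(t),\qquad i=1,\dots,N.\tag{2}$$

Here $\epsilon\in(0,1)$ is the global inhibition. Map $\mu$ arranges the neurons on a line by a permutation $\pi^\mu$. The map being retrieved is the identity, and the other $M-1$ are independent and uniform. Synapses are clipped: $A_{ij}=1$ if $|\pi^\mu(i)-\pi^\mu(j)|\le p$ for some $\mu$, and $A_{ij}=0$ otherwise.

The droplet has nominal radius $R=p/2\epsilon$. We start it at $x_0=\lfloor N/4\rfloor$ by setting

$$u_i(0)=\sum_{j\neq i,\ |j-x_0|\le R}(A_{ij}-\epsilon)+I_i(0).$$

An *input of height $F$* is any continuous $I(t)$ with entries in $[0,F]$. The main example is the moving cup

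$$I_i(t)=F\,\big(1-|i-x_0-vt|/w\big)_+ .\tag{3}$$

Let $\bar x=\sum_i if(u_i)/\sum_i f(u_i)$. We say that an input *retrieves* the map at speed $v>0$ over a distance $L$ if

$$|\bar x(t)-x_0-vt|\le R+w\qquad\text{for all }0\le t\le L/v .$$

For the cup, this means that the droplet never loses contact with it.

Fix $\epsilon$ and a tolerance $\delta\in(0,1)$. Everything else may depend on $N$, subject to the following assumptions, in which $F_0$ is a large constant.

* **(H1) Weak drive.** $F_0\le F\le p^{1/13}$ and $\ln p=o(\ln N)$.
* **(H2) Steep activation.** The function $f:\mathbb R\to[0,1]$ is Lipschitz, with $f(u)\le N^{-2}$ for $u\le-\sqrt F$ and $f(u)\ge1-N^{-2}$ for $u\ge\sqrt F$.
* **(H3) Geometry.** $R\le w\le 2R$, $N^\delta\le L\le N/2$ and $M\ge2$.

Fixed $F$ and $p$ are allowed. The logistic function $(1+e^{-u/i_0})^{-1}$ of [1] satisfies (H2) when $i_0\le\sqrt F/(2\ln N)$. So does any ramp that rises from 0 to 1 within $[-1,1]$.

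## III. Soft edges and the disorder force

We first explain the mechanism informally. Consider a droplet with back edge $b$, front edge $a$ and size $n=a-b$. A neuron $i$ near the front receives $p+a-i$ from the retrieved map and $-\epsilon n$ from inhibition. It also receives crosstalk $h_i$, which is approximately Poisson with mean

$$s=(2R-p)\,\frac{2p(M-1)}{N}=\frac{2(1-\epsilon)}{\epsilon}\,\frac{p^2(M-1)}{N}.\tag{4}$$

The term $p+a-i$ depends on *how many* neurons near the edge are active, and not on which ones. Neurons are therefore recruited in the order of $i-h_i$, and the edge need not be sharp. A neuron lying $k$ sites beyond the disorder-free threshold fires if its crosstalk is at least $k$. The number of such neurons is

$$Z=\sum_{k\ge1}\mathbf 1\{h_k\ge k\},\qquad h_k\ \text{independent Poisson}(s).\tag{5}$$

The back edge is held by an independent copy $Z'$. If $I_{\rm f}$ and $I_{\rm b}$ are the inputs at the two edges, then $\dot a\approx p-\epsilon n+I_{\rm f}+Z$ and $\dot b\approx\epsilon n-p-I_{\rm b}-Z'$. Adding these gives

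$$2\dot{\bar x}\approx I_{\rm f}-I_{\rm b}-\xi,\qquad \xi:=Z'-Z .\tag{6}$$

Let $h,h'$ be independent Poisson$(s)$ variables, and let $P_k=\mathbb P(h\ge k)$. The force $\xi$ is a sum of independent terms with values in $\{-1,0,1\}$. Its cumulant generating function is

$$\Psi(\theta)=\sum_{k\ge1}\ln\!\Big[1+4P_k(1-P_k)\sinh^2\frac\theta2\Big],\tag{7}$$

and its variance is

$$V=\sum_{k\geq 1}2P_k(1-P_k)=\mathbb E|h-h'|\sim 2\sqrt{s/\pi}\qquad(s\to\infty).\tag{8}$$

A rigid droplet would feel the force $h'-h$, whose variance is $2s$. Reordering at the edges thus replaces $M$ by $\sqrt M$. This is the anomalous scaling of single-file diffusion: each point $i-h_i$ performs a random walk as maps are added, with $M$ playing the role of time.

The strongest obstacle on a track of length $L$ should have tail probability about $1/L$. We therefore define the *pinning force*

$$F_c=\min_{\theta>0}\frac{\ln L+\Psi(\theta)}{\theta}.\tag{9}$$

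**Theorem 1.** *For every $\epsilon,\delta\in(0,1)$ there is an $F_0$ such that, under (H1)–(H3) and $F_c\le2p^{1/13}$, the following hold with probability tending to one as $N\to\infty$.*

*(a) If $F\ge(1+\delta)\max\{F_c,2v\}$, the cup (3) retrieves the map.*

*(b) If $F_c\ge(1+\delta)F$, then under every input of height $F$ the droplet is trapped: $|\bar x(t)-x_0|\le L^{1-\delta/50}$ for all $t\geq0$.*

*(c) If $2v\ge(1+\delta)F$, no input of height $F$ retrieves the map.*

The input must overcome the larger of the drag $2v$ and the pinning force, rather than their sum. The reason is that strong obstacles are rare and short. A droplet that meets one falls behind until the cup pulls hard enough to free it, and then recovers the lost distance.

## IV. Implications: effective temperature and memory capacity

**Proposition 2.** *The pinning force is nondecreasing in $s$. As $L\to\infty$:*

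*(i) if $s\gg(\ln L)^2$, then $F_c\sim\sqrt{2V\ln L}\sim2(s/\pi)^{1/4}\sqrt{\ln L}$;*

*(ii) if $\sqrt{\ln L}\ll s\ll(\ln L)^2$, then $F_c\sim(24\,s\ln L)^{1/3}$;*

*(iii) if $s=L^{-\alpha+o(1)}$ with $\alpha\in(0,1)$ fixed, then $F_c\to\min_{j\in\mathbb N}\big(\frac1{\alpha j}+\frac{j-1}2\big)=\sqrt{2/\alpha}+O(1)$.*

In regime (i), the threshold reads $\ln L\approx F^2/2V$. This is an Arrhenius law for the distance travelled before escape, with a temperature $V\propto\sqrt M$. It has the dependence on $M$ that [1, 2] took from simulations.

Now set $L=N/2$. Let $M_c$ be the smallest $M\geq2$ at which the cup retrieves with probability below $1/2$.

**Corollary 3.** *Assume (H1)–(H3) with $F_0=F_0(\epsilon,\delta)$ large, and let $0<2v\le F/(1+\delta)$. Then, as $N\to\infty$,*

$$M_c\sim\frac{\pi\epsilon}{32(1-\epsilon)}\,\frac{F^4}{p^2}\,\frac{N}{(\ln N)^2}\qquad\text{if }F\gg\ln N,\tag{10}$$

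$$M_c\sim\frac{\epsilon}{48(1-\epsilon)}\,\frac{F^3}{p^2}\,\frac{N}{\ln N}\qquad\text{if }\sqrt{\ln N}\ll F\ll\ln N,\tag{11}$$

$$N^{1-(2+\delta)/F^2}\le M_c\le N^{1-(2-\delta)/F^2}\qquad\text{if }F\text{ and }p\text{ are fixed.}\tag{12}$$

The squared logarithm therefore describes networks with $\ln N\ll F$. At fixed parameters, a long enough track contains a place where roughly $F^2/2$ extra synapses hold the back of the droplet, and (1) is replaced by the power law (12). None of the three expressions involves $v$.

## V. Summary and discussion

We have determined when a weak input can carry a droplet across one of many stored maps. The answer is governed by the reordering of neurons at the droplet's edges, which a rigid collective coordinate omits. The effect is large: for $s\gg(\ln L)^2$, the rigid force $h'-h$ would give a pinning force $2\sqrt{s\ln L}$, which is too high by a factor $(\pi s)^{1/4}$. Theorem 1 also shows that the cup is optimal, to leading order, among all nonnegative inputs of the same height.

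Our results have a limited range. The simulations of [1] use $p=10$ and $F=3$, outside (H1), so we do not contradict the speed dependence observed there. The exponent $1/13$ has not been optimized, and we make no claim about loads with $F_c>2p^{1/13}$. We derive the temperature in the escape law, but not the distribution of the lag behind the cup. Neural noise, which would let a slow droplet leave its traps, and two-dimensional maps remain open.

## Appendix

### Preliminaries

The constants $C$, $c_0>0$, and those in $O(\cdot)$ depend only on $\epsilon$ and $\delta$. We take $F_0$ and then $N$ large. Every fixed power of $p$ is $N^{o(1)}$.

In proving Theorem 1 we may assume

$$F_c\le2F.\tag{13}$$

This is automatic in (a). In (b), replace $F$ by $\max\{F,F_c/2\}$, which preserves the hypotheses and enlarges the class of inputs. In (c), the case $F_c>2F$ follows from (b).

We use the scales

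$$E=2\sqrt F,\qquad\Delta=F^4,\qquad D=F^5,\qquad\ell=F^9 .$$

By (H1), $D^2\le p$ and $\Delta^2D\le p$.

### A. Statistics of the disorder force

**Lemma 4.**

*(i) $V\le C(F_c^2/\ln L+F_c)$.*

*(ii) For $\lambda\ge1$, $\mathbb P(\xi\ge\lambda F_c)\le L^{-\lambda}$.*

*(iii) Let $\zeta\in(0,1)$. If $F_c$ and $L$ are large in terms of $\zeta$, then $\mathbb P(\xi\ge(1-\zeta)F_c)\ge\frac34L^{-1+\zeta/4}$.*

*(iv) Under (13), $\ln N\le CF^2\ln(F+1/s)$. For any fixed $K$, also $(Ks/\Delta)^\Delta\le N^{-4}$ once $F_0$ and $N$ are large.*

*Proof.* The minimum in (9) is attained because $\xi$ is unbounded. Its summands lie in $[-1,1]$, so $|\Psi'''|\le2\Psi''$. Hence, for $\theta\geq0$,

$$Ve^{-2\theta}\le\Psi''(\theta)\le\min\{Ve^{2\theta},\,V+2\Psi'(\theta)\}.\tag{14}$$

(i) By (14), $\Psi(\theta)\ge c_0V\min\{\theta,\theta^2\}$. Substituting in (9) gives $F_c\ge c_0\min\{\sqrt{V\ln L},V\}$.

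(ii) Apply Chernoff's bound at the minimizing $\theta$, and use $\Psi\ge0$.

(iii) The Legendre transform satisfies $\Psi^*(0)=0$ and $\Psi^*(F_c)=\ln L$. Put $y=(1-\zeta/2)F_c$, and choose $\theta$ with $\Psi'(\theta)=y$. Convexity of $\Psi^*$ gives

$$\Psi^*(y)\le(1-\zeta/2)\ln L,\qquad\theta\le\frac{2\ln L}{\zeta F_c}.$$

Under the law tilted by $e^{\theta\xi}$, the mean of $\xi$ is $y$ and its variance is $\varsigma^2\le V+2F_c$. By (i), $\varsigma\le\zeta^2F_c/16$. Chebyshev's inequality for the tilted law yields

$$\mathbb P(|\xi-y|\le2\varsigma)\ge\tfrac34e^{-\Psi^*(y)-2\theta\varsigma}\ge\tfrac34L^{-1+\zeta/4}.$$

On this event $\xi\geq(1-\zeta)F_c$.

(iv) For $s\ge1$ we have $V\ge c_0\sqrt s$. Thus (i) gives $s\le C(F^4/\ln^2L+F^2)$, so $Ks\le\Delta/e$ and $\mathbb P(h=\lfloor s\rfloor)\ge F^{-3}$.

Let $y=\lceil2F\rceil$. For $\lfloor s\rfloor<k\le\lfloor s\rfloor+y$, the $k$th summand of $\xi$ equals $1$ with probability

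$$P_k(1-P_k)\ge\mathbb P(h=k)\,\mathbb P(h=\lfloor s\rfloor)\ge F^{-6}(1+y/s)^{-y}.$$

The sum of the other summands is independent and symmetric. With (ii), this gives

$$L^{-1}\ge\mathbb P(\xi\ge y)\ge\tfrac12F^{-6y}(1+y/s)^{-y^2}.$$

The first claim follows because $L\ge N^\delta$. For the second, note that

$$\Delta\ln(\Delta/Ks)\ge F^4\max\{1,\ln(1/s)\}\ge4\ln N.\qquad\square$$

### B. Equations for the two edges

Let $B_{ij}=A_{ij}\mathbf 1\{|i-j|>p\}$ be the crosstalk graph. For an integer site $c$, define

$$h_i^\pm(c)=\sum_{|j-c|\le R\pm2D}B_{ij}.$$

Call integers $m,m'$ *admissible* for $c$ if $|m-c-R|\le D$ and $|m'-c+R|\le D$. The network versions of (5) are

$$Z_{\rm f}^\pm(c,m)=\#\{1\le k\le\Delta:h^\pm_{m+k}(c)\ge k\},$$

$$Z_{\rm b}^\pm(c,m')=\#\{1\le k\le\Delta:h^\pm_{m'-k}(c)\ge k\}.$$

Write $r_i=f(u_i)$. Define filtered rates and inputs by $\dot\rho=r-\rho$ and $\dot{\bar I}=I-\bar I$, with $\rho_j(0)=\mathbf 1\{|j-x_0|\le R\}$ and $\bar I(0)=I(0)$. Then (2) gives exactly

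$$u_i=\sum_{j\ne i}(A_{ij}-\epsilon)\rho_j+\bar I_i,\qquad0\le\bar I_i\le F.$$

For a profile $g\in[0,1]^N$, let $n_g$ be its mass and $x_g$ its center of mass. Set $a_g=x_g+n_g/2$ and $b_g=x_g-n_g/2$. We omit the subscript when $g=\rho$, and note that $\bar x=x_r$. Put

$$X=a+p-\epsilon n,\qquad Y=b-p+\epsilon n.$$

Finally, let $I_{\rm f}^+$ and $I_{\rm f}^-$ be the maximum and minimum of $\bar I_i$ over $|i-x-R|\le D$. Define $I^\pm_{\rm b}$ in the same way around $x-R$.

**Lemma 5.** *Suppose that $h_i^+(c)\le\Delta$ for all $i$ and $c$. Under any input of height $F$, and for as long as $x\in[N/8,7N/8]$, we have $n=2R+O(\Delta)$ and $\bar x=x+O(\Delta)$. If $|c-x|\le D$ and $m,m'$ are admissible for $c$, then*

$$\begin{aligned}
m\ge X+I_{\rm f}^++E&\ \Longrightarrow\ \dot a\le m+Z_{\rm f}^+-a+C,\\
m\le X+I_{\rm f}^--E&\ \Longrightarrow\ \dot a\ge m+Z_{\rm f}^--a-C,\\
m'\ge Y-I_{\rm b}^-+E&\ \Longrightarrow\ \dot b\le m'-Z_{\rm b}^--b+C,\\
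m'\le Y-I_{\rm b}^+-E&\ \Longrightarrow\ \dot b\ge m'-Z_{\rm b}^+-b-C.
\end{aligned}\tag{15}$$

*Proof.* **Step 1: droplet profiles.** Call $g$ a *droplet at $x$* if

$$\mathcal D(g;x):=\sum_{j:\ ||j-x|-R|>D}\big|g_j-\mathbf 1\{|j-x|\le R\}\big|\,\Big(1+\frac{|j-x|}p\Big)\le1 .$$

For such a profile, set $a'=x+\sum_{j>x}g_j$ and $b'=x-\sum_{j\le x}g_j$. On each side of $x$, the profile $g$ and the indicator of $[b',a']$ have equal mass up to $O(1)$. Apart from the terms counted by $\mathcal D$, they differ only within $O(D)$ of the edges. Their first moments about $x$ therefore differ by $O(p+D^2)=O(p)$. Dividing by $n_g=2R+O(D)$ gives

$$a_g=a'+O(1),\qquad b_g=b'+O(1).\tag{16}$$

**Step 2: the potentials.** Suppose that $\rho$ is a droplet at its center $x$. For $|c-x|\le D$, the crosstalk $H_i=\sum_jB_{ij}\rho_j$ satisfies

$$h_i^-(c)-1\le H_i\le h_i^+(c)+1\le\Delta+1.\tag{17}$$

Let $\kappa=\frac12\min\{1,1/\epsilon-1\}$. If $|i-x-R|\le\kappa p$, the interval $[i-p,i+p]$ begins inside the droplet and ends beyond its front, with both ends more than $D$ from the edges. By (16), its $\rho$-mass is $p+a-i+O(1)$. The back is symmetric, so

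$$\begin{aligned}u_i&=X-i+H_i+\bar I_i+O(1)&&\text{if }|i-x-R|\le\kappa p,\\ u_i&=i-Y+H_i+\bar I_i+O(1)&&\text{if }|i-x+R|\le\kappa p.\end{aligned}\tag{18}$$

For all other $i$, replacing $\rho$ by the indicator of $[x-R,x+R]$ costs $O(D)$. This shows that $u_i\ge\kappa p/2$ inside the droplet and $u_i\le-\kappa p/2$ outside it.

**Step 3: persistence.** Suppose that the following conditions hold up to time $t$:

* $|n-2R|\le D/10$ and $|\dot x|\le D/\sqrt F$;
* $u_j\ge\sqrt F$ for $|j-x|\le R-D/2$, and $u_j\le-\sqrt F$ for $|j-x|\ge R+D/2$.

Set $r=\rho(0)$ and $x=x_0$ at negative times, so that $\rho(t)=\int_0^\infty e^{-t'}r(t-t')\,dt'$. By (H2), $\mathcal D(r(t-t');x(t))\le2/p$ for $t'\le\sqrt F/2$. For larger $t'$ it is at most $CD(1+t')^2$. Convexity of $\mathcal D$ gives

$$\mathcal D(\rho(t);x(t))\le2/p+CDFe^{-\sqrt F/2}\le1,$$

so Step 2 applies.

Now $|X-x-R|=|Y-x+R|\le|n-2R|/2\le D/20$. Step 2 therefore shows that every neuron at distance at least $D/4$ from $x\pm R$ has $|u_j|\ge2\sqrt F$, with the required sign. In particular $r$ is a droplet at $x$. By (16) and (18), $a_r=X+O(\Delta)$ and $b_r=Y+O(\Delta)$. Differentiating the mass and center of $\rho$, and using $X+Y=2x$, we obtain

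$$\dot n=n_r-n=2(p-\epsilon n)+O(\Delta),\qquad\dot x=\frac{n_r}{n}(x_r-x)=O(\Delta).\tag{19}$$

The first equation gives $n=2R+O(\Delta)$. Since $\Delta\ll D/\sqrt F$, all the assumed conditions have been strictly improved. The same computation establishes them at $t=0$, where $\rho$ is a droplet by construction. By continuity they persist.

**Step 4: the edges.** Since $n_r/n=1+O(\Delta/p)$, equation (19) gives $\dot a=a_r-a+O(1)$ and $\dot b=b_r-b+O(1)$.

Suppose $m\ge X+I_{\rm f}^++E$. By (17), (18) and Step 3, every neuron $m+k$ with $k>h^+_{m+k}(c)$ has potential at most $-\sqrt F$. Then (16) gives $a_r\le m+Z_{\rm f}^++O(1)$.

Suppose instead $m\le X+I_{\rm f}^--E$. Then every neuron in $(x,m]$, and every neuron counted by $Z_{\rm f}^-$, has potential at least $\sqrt F$. Hence $a_r\ge m+Z_{\rm f}^--O(1)$. The last two implications follow by reflection. $\square$

Take $c=\lfloor x\rfloor$, and choose $m,m'$ by rounding the thresholds in (15) in the appropriate direction. They are admissible. Adding the inequalities gives a rigorous form of (6):

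$$I_{\rm f}^--I_{\rm b}^+-\max(Z_{\rm b}^+-Z_{\rm f}^-)-3E\ \le\ 2\dot x\ \le\ I_{\rm f}^+-I_{\rm b}^-+\max(Z_{\rm f}^+-Z_{\rm b}^-)+3E.\tag{20}$$

The maxima run over the pairs admissible for $c$.

### C. Disordered connections

**Lemma 6.** *With probability tending to one, $h_i^+(c)\le\Delta$ for all $i$ and $c$.*

*Proof.* In one random map, the number of neighbors of $i$ among the neurons $|j-c|\le R+2D$ has $k$th factorial moment at most $(6pR/N)^k$. Its moment generating function at positive arguments is thus bounded by that of a Poisson$(6pR/N)$ variable. Summing over the independent maps and applying Chernoff's bound gives $\mathbb P(h_i^+(c)\ge\Delta)\le(Cs/\Delta)^\Delta$. This is at most $N^{-4}$ by Lemma 4(iv). Take a union bound over $i$ and $c$. $\square$

The next lemma compares the maps with independent synapses. Its error is much smaller than $1/N$, as needed for the strongest obstacle on the track. Put $\eta=\delta/48$ and $q=2p(M-1)/N$. By Lemma 4(iv), $s\le\Delta$, so $q=O(\Delta/p)$ and $M\le N$.

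**Lemma 7.** *Let $U$ be an interval of at most $3R$ neurons. Condition on the positions, in all maps, of at most $N^{1-\eta}$ neurons outside $U$.*

*(i) The graph $B$ on $U$ can be coupled to a graph in which pairs at distance greater than $p$ are joined independently with probability $q'=q(1+O(D/p))$. With probability $1-N^{-2+o(1)}$, the two differ in at most six edges. Each count $Z^\pm_{\rm f},Z^\pm_{\rm b}$ determined by $U$ then differs by at most six.*

*(ii) In the independent graph, let $W$ be either $(Z_{\rm f}^+,Z_{\rm b}^-)$ or $(Z_{\rm f}^-,Z_{\rm b}^+)$, for fixed $c,m,m'$. For every set $S$,*

$$C^{-1}\,\mathbb P((Z,Z')\in S)-N^{-3}\le\mathbb P(W\in S)\le C\,\mathbb P((Z,Z')\in S)+N^{-3}.$$

*Proof.* (i) The maps remain independent, and each places $U$ uniformly on its free positions. A given pair is joined in a given map with probability $(2p/N)(1+O(N^{-\eta}))$. A given forest with $k$ edges is present with probability at most $(4p/N)^k$.

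Any two edges form a forest, and any four edges contain a forest with three. Hence a map creates at least two edges in $U$ with probability at most $N^{-2+o(1)}$, and at least four with probability at most $N^{-3+o(1)}$. It creates exactly one with probability

$$\lambda_\mu=\binom{|U|}2\frac{2p}N\big(1+O(N^{-\eta/2})\big),$$

and this edge is uniform by exchangeability.

Couple each map independently to a Poisson$(\lambda_\mu)$ number of uniform edges, with failure probability at most $N^{-2+o(1)}$. Since $M\le N$, with probability $1-N^{-2+o(1)}$ at most one coupling fails, and no map has more than three edges in either version. The union of the Poisson families has independent edges, with $q'=1-\exp[-q(1+O(N^{-\eta/2}))]$.

Finally, discard the pairs at distance at most $p$. Each remaining edge affects at most one term of a given count.

(ii) The neurons used at one edge of the droplet are within distance $p$ of each other, so no crosstalk joins them. They also lie outside the interval $|j-c|\le R-2D$ that defines $h^-$. The at most $2\Delta$ variables $h_i^\pm$ that determine $W$ therefore use disjoint sets of pairs.

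These variables are independent and binomial, with $2R-p+O(D)$ trials and mean $s(1+O(D/p))$. For $k\le\Delta$, the ratio of the binomial mass at $k$ to the Poisson$(s)$ mass is

$$\exp O\big((k^2+kD+sD)/p\big)=\exp O(\Delta D/p).$$

When all the variables are at most $\Delta$, the joint likelihood ratio is thus $\exp O(\Delta^2D/p)=e^{O(1)}$. By Chernoff's bound and Lemma 4(iv), the probability that some variable exceeds $\Delta$ is $O(\Delta N^{-4})$ under either law. The same bound covers any contribution of indices $k>\Delta$ to (5). $\square$

Call a site $c$ *rough* if one of its four counts differs from $s$ by more than $\delta F/20$, for some admissible $m$ or $m'$.

**Lemma 8.** *With probability tending to one, every interval of length $\ell$ in $[N/8,7N/8]$ contains at most $CF^8$ rough sites.*

*Proof.* We have $\mathbb EZ=s$ and $\operatorname{Var}Z=V/2$. Bernstein's inequality and Lemma 4(i) give

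$$\mathbb P(|Z-s|>\delta F/40)\le2e^{-c_0\min\{F,\ln L\}}\le F^{-100}.$$

If $s<1$, this probability is also at most $\mathbb P(Z\ge1)\le s$. Note that $s\ge1/N$.

Fix an interval and pass to the independent graph by Lemma 7(i). A rough site then has a front count or a back count deviating by more than $\delta F/40$. By Lemma 7(ii), at a given site each of these two events has probability at most

$$\beta=CD\min\{F^{-100},s\},\qquad\text{and}\qquad(\ell+1)\beta\le(F+1/s)^{-1/2}.$$

If the interval has more than $CF^8$ rough sites, then $\lceil F^3\rceil$ of them have the same type, front or back, and are more than $3D$ apart. Their events involve disjoint groups of neurons, all within distance $p$ of each other. They thus depend on disjoint sets of pairs and are independent. The probability that such a collection exists is at most $2(F+1/s)^{-F^3/2}$, which is below $N^{-2}$ by Lemma 4(iv). Sum this bound and the coupling error over the intervals. $\square$

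### D. Proof of Theorem 1

We work on the events of Lemmas 6 and 8, so that Lemma 5 applies.

**(a) Tracking.** We have $(1-\delta/4)F-12\ge(1+\delta/3)F_c$. By Lemmas 4(ii) and 7, each of the inequalities

$$Z_{\rm b}^+-Z_{\rm f}^-\le(1-\delta/4)F,\qquad Z_{\rm f}^+-Z_{\rm b}^-\le(1-\delta/4)F\tag{21}$$

fails at a given $(c,m,m')$ with probability at most $CL^{-1-\delta/3}+N^{-2+o(1)}$. There are $LN^{o(1)}$ triples with $c\in[x_0-2R,\,x_0+L+2R]$. With probability tending to one, (21) holds for all of them.

Let $y=x-x_0-vt$. The cup has slope $F/w=O(F/p)$, and $|\bar I_i-I_i|\le vF/w$.

At $y=R$, the back of the droplet is at the peak of the cup. Since $w\le2R$, we have $I_{\rm b}^-\ge F-1$ and $I_{\rm f}^+\le1$. Then (20) and (21) give $\dot x<0$. Hence $y\le R$ throughout.

When $-R-\ell\le y\le-R$, we have instead $I_{\rm f}^-\ge F-1$ and $I_{\rm b}^+\le1$. In this range, (20) gives

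$$2\dot x\ge\delta F/5\ \text{ always},\qquad2\dot x\ge(1-\delta/5)F\ \text{ if }\lfloor x\rfloor\text{ is not rough}.$$

While $y$ stays in this range, Lemma 8 shows that $x$ advances by $\ell$ within a time

$$\frac{2\ell}{(1-\delta/5)F}+CF^7<\frac{2(1+\delta)\ell}{F}\le\frac\ell v.\tag{22}$$

Suppose that $y$ first reaches $-R-\ell$ at a time $t_1\le L/v$. Let $t_0$ be the last earlier time with $y=-R$. Since $\dot y>-v$ in between, $t_1-t_0>\ell/v$. But (22) gives $y(t_0+\ell/v)>-R$, a contradiction.

Thus $|y|\le R+\ell$. Since $\bar x=x+O(\Delta)$ and $\ell\ll w$, the map is retrieved.

**(b) Trapping.** Here $F+8E\le(1-\delta/3)F_c$, so Lemma 4(iii) gives

$$\mathbb P(Z'-Z\ge F+8E)\ge\tfrac34L^{-1+4\eta}.$$

Both $Z$ and $Z'$ are at most $\Delta$, except with probability $N^{-3}$. Hence there are integers $z_0,z_0'\in[0,\Delta]$ with

$$z_0'-z_0\ge F+8E,\qquad\mathbb P(Z=z_0,\,Z'=z_0')\ge L^{-1+4\eta-o(1)}.$$

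Put $z=z_0+6$ and $z'=z_0'-6$, so that $z'-z\ge F+7E$. For a site $c$, let $m=c+\lceil R\rceil$ and define

$$a^*=m+z+E,\qquad b^*=m'-z'+E,$$

where the integer $m'$ is chosen so that

$$\big|\epsilon(a^*-b^*)-p-(z+F+3E)\big|\le1.\tag{23}$$

Then $m'=c-R+O(\Delta)$ is admissible. Call $c$ a *trap* if $Z_{\rm f}^+(c,m)\le z$ and $Z_{\rm b}^-(c,m')\ge z'$.

*Traps exist.* Take $\lceil L^{1-2\eta}\rceil$ consecutive disjoint intervals of $\lfloor3R\rfloor$ neurons, starting at $x_0+3R$. They all lie within $L^{1-\eta}$ of $x_0$. Reveal their positions in the maps one interval at a time. By Lemma 7, the center of each interval is a trap with conditional probability at least $L^{-1+3\eta}$. The probability of finding no trap is at most $\exp(-L^\eta)$.

*Traps cannot be crossed.* The quantities

$$X=(1-\epsilon)a+\epsilon b+p,\qquad Y=\epsilon a+(1-\epsilon)b-p$$

are increasing in both $a$ and $b$. By (23), throughout the quadrant $\{a\le a^*,\ b\le b^*\}$ we have

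$$X+F+E\le m,\qquad Y+E\le m'.$$

The pair $(a,b)$ starts in the interior of this quadrant. Suppose that it reaches the boundary for a first time. At that moment $x=c+O(\Delta)$, because $n=2R+O(\Delta)$. The first and third implications of (15) then apply, whatever the input. If $a=a^*$, they give $\dot a\le C-E<0$. If $b=b^*$, they give $\dot b\le C-E<0$. Neither is possible at a first hitting time.

The reflected construction gives a trap to the left of $x_0$. The two traps keep $x$ in the range where Lemma 5 applies, and confine $\bar x$ as claimed.

**(c) Speed limit.** For any input of height $F$, (20) gives $2\dot x\le(1+\delta/5)F$ whenever $\lfloor x\rfloor$ is not rough. Retrieval requires $x$ to stay in $[N/8,7N/8]$ and to advance by $L-O(p)$ in time $L/v$. By Lemma 8, this advance takes time at least

$$\frac{2L\,(1-C/F-o(1))}{(1+\delta/5)F}>\frac{2L}{(1+\delta)F}\ge\frac Lv .$$

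Retrieval therefore fails. $\square$

### E. Derivation of the memory capacity

*Proof of Proposition 2.* Extend $P_k$ by $1$ for $k\le0$. Then $\Psi(\theta)=\sum_{k\in\mathbb Z}\phi(P_k)$, where $\phi\geq0$ is concave and vanishes at $0$ and $1$. Increasing $s$ convolves the sequence $(P_k)$ with a Poisson law. By Jensen's inequality, this cannot decrease $\Psi$, and hence cannot decrease $F_c$.

Write $\Lambda=\ln L$. Suppose that, for some scale $\theta_0$, we have $\Psi(\theta_0t)/\Lambda\to\psi(t)$ for every $t>0$, with $\psi$ superlinear. Then

$$\frac{\theta_0F_c}{\Lambda}\longrightarrow\min_{t>0}\frac{1+\psi(t)}t.\tag{24}$$

Indeed, the functions being minimized are convex in $1/t$, and their limit diverges at both ends.

(i) Take $\theta_0=\sqrt{\Lambda/V}\to0$. By (14), $\psi(t)=t^2/2$. Now use (24) and (8).

(ii) Take $\theta_0=(\Lambda^2/s)^{1/3}$, so that $1\ll\theta\ll s$ for $\theta=\theta_0t$. Write $k=s+z\sqrt{s\theta}$. The standard moderate deviation estimate for Poisson tails [16] gives $-\ln[P_k(1-P_k)]\sim\theta z^2/2$ for fixed $z\ne0$. Hence the $k$th term of (7), divided by $\theta$, tends to $(1-z^2/2)_+$.

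This normalized term is always at most $1$. By Bernstein's inequality, it is at most $e^{1-|z|/4}$ for $|z|\ge4$. Dominated convergence gives

$$\Psi(\theta)\sim\theta\sqrt{s\theta}\int(1-z^2/2)_+\,dz=\tfrac{4\sqrt2}3\sqrt s\,\theta^{3/2}.$$

Thus $\psi(t)=\frac{4\sqrt2}{3}t^{3/2}$, and the minimum in (24) is $24^{1/3}$.

(iii) Take $\theta_0=\Lambda$. We have $P_k\le s^k$ for all $k$, and $P_k=L^{-\alpha k+o(1)}$ for fixed $k$. Therefore $\psi(t)=\sum_{k\ge1}(t-\alpha k)_+$. The minimum in (24) is attained at a corner $t=\alpha j$, which gives the stated value. $\square$

*Proof of Corollary 3.* In regimes (i) and (ii) of Proposition 2, solving $F_c\sim F$ gives respectively

$$s\sim\frac{\pi F^4}{16\ln^2N},\qquad s\sim\frac{F^3}{24\ln N}.$$

The assumptions on $F$ in (10) and (11) place these values in the corresponding regimes. Multiplying $s$ by $1\pm\zeta$, for a small fixed $\zeta$, moves $F_c$ to either side of $F$ by a fixed factor, while keeping $F_c\le2F$. Since $F\to\infty$, Theorem 1 applies with any fixed tolerance. Retrieval fails at the larger load. By monotonicity of $F_c$, it succeeds at the smaller load and at every load below it. Converting $s$ to $M$ by (4) gives (10) and (11).

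For (12), take $M=\lceil N^{1-\alpha}\rceil$ with $\alpha=(2\pm\delta/2)/F^2$. Proposition 2(iii) gives $F_c\to F(1\pm\delta/4)^{-1/2}+O(1)$. For large $F_0$, the same argument applies with tolerance $\delta/20$. $\square$

## References

[1] W. Zhong, *Non-equilibrium physics: from spin glasses to machine and neural learning*, PhD thesis, MIT (2023), arXiv:2308.01538.

[2] W. Zhong, Z. Lu, D. J. Schwab and A. Murugan, *Nonequilibrium statistical mechanics of continuous attractors*, Neural Comput. 32 (2020), arXiv:1809.11167.

[3] A. Samsonovich and B. L. McNaughton, *Path integration and cognitive mapping in a continuous attractor neural network model*, J. Neurosci. 17 (1997).

[4] F. P. Battaglia and A. Treves, *Attractor neural networks storing multiple space representations*, Phys. Rev. E 58 (1998).

[5] R. Monasson and S. Rosay, *Crosstalk and transitions between multiple spatial maps in an attractor neural network model of the hippocampus*, Phys. Rev. E 87 (2013) and 89 (2014); part II is arXiv:1310.3044.

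[6] A. Battista and R. Monasson, *Capacity-resolution trade-off in the optimal learning of multiple low-dimensional manifolds by attractor neural networks*, Phys. Rev. Lett. 124 (2020).

[7] J. J. Hopfield, *Understanding emergent dynamics: using a collective activity coordinate of a neural network to recognize time-varying patterns*, Neural Comput. 27 (2015).

[8] K. Zhang, *Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble*, J. Neurosci. 16 (1996).

[9] Z. P. Kilpatrick and B. Ermentrout, *Wandering bumps in stochastic neural fields*, SIAM J. Appl. Dyn. Syst. 12 (2013).

[10] S. Amari, *Dynamics of pattern formation in lateral-inhibition type neural fields*, Biol. Cybern. 27 (1977).

[11] S. E. Folias and P. C. Bressloff, *Stimulus-locked traveling waves and breathers in an excitatory neural network*, SIAM J. Appl. Math. 65 (2005).

[12] A. A. Middleton, *Asymptotic uniqueness of the sliding state for charge-density waves*, Phys. Rev. Lett. 68 (1992).

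[13] P. Gács and D. Szász, *On a problem of Cox concerning point processes in $R^k$ of "controlled variability"*, Ann. Probab. 3 (1975).

[14] T. E. Harris, *Diffusion with "collisions" between particles*, J. Appl. Probab. 2 (1965).

[15] B. Derrida and A. Gerschenfeld, *Current fluctuations in one dimensional diffusive systems with a step initial density profile*, J. Stat. Phys. 137 (2009).

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer (1998), Section 3.7.
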